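\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\IR}{\mathbb{R}}
\newcommand{\ld}{\operatorname{ld}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Iterating Piecewise Polynomial Maps on the Interval in Time Polynomial in the Precision and the Logarithm of the Orbit Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The time needed to iterate a map on the interval $N$ times is studied. Two main results are proved. First, for every piecewise polynomial map with rational data, the last point of some pseudo-orbit of length $N$ with errors at most $2^{-b}$ is computed deterministically in time polynomial in $b$, $\log N$ and the input size. Neither continuity nor any dynamical hypothesis is needed. Second, for polynomial maps and for fixed polynomial-time computable analytic maps, the $N$-th point of the true orbit is computed with guaranteed error $2^{-p}$ in time polynomial in $p$, $\log N$, the input size and the number of bits lost along the orbit. The proofs rest on the fact that an orbit which loses few bits and does not come too close to a finite singular set has an itinerary with few Lempel--Ziv phrases. Neither result extends to all polynomial-time computable $C^\infty$ maps, unless $\mathrm{FP}=\#\mathrm{P}$.
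\end{abstract}
\begin{keyword}
Interval maps \sep loss of significance \sep pseudo-orbits \sep straight-line programs \sep rotation number

\MSC 37M05 \sep 37E05 \sep 65P20 \sep 68Q25
\end{keyword}

\end{frontmatter}

\section{Introduction}

Let $f$ be a self-map of a compact interval and let $x_{n+1}=f(x_n)$ be the orbit of a point $x_0=x$. Rounding errors may be amplified along the orbit, so a reliable computation of $x_N$ uses arbitrary-precision arithmetic with some form of error control \cite{mue,bla}. Spandl \cite{spa} asked how much working precision this takes. He introduced the loss of significance rate, the number of bits lost per iteration, and bounded it in terms of the Lyapunov exponent. These algorithms perform the $N$ iterations one after the other. Their running time is therefore exponential in the length of the numeral $N$, even for an orbit that loses almost no digits.

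Here it is shown that, for piecewise polynomial and analytic interval maps, the precision bounds the whole cost of the computation, up to a polynomial in it and in $\log N$. The first main result, Theorem \ref{thm:main}, concerns piecewise polynomial maps with rational data. The outcome of $N$ iterations, each with an error of at most $2^{-b}$, is computed in time polynomial in $b$, $\log N$ and the size of the input. The errors are chosen by the algorithm, so the result is a statement of backward stability. The second main result, Theorem \ref{thm:true}, concerns the true orbit of a polynomial or polynomial-time computable analytic map. The point $x_N$ is computed with guaranteed accuracy in time polynomial in $\log N$, the output precision, the input size and the loss of significance. For orbits along which derivatives grow at most polynomially, this is an exponential speedup. As an application, rotation numbers of polynomial-time computable analytic circle homeomorphisms are enclosed in polynomial time.

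Exponentially many iterations could be skipped before in special situations. For interval exchanges with integer data this follows from algorithms in computational topology \cite{aht,en,epp}, which use that the branches are isometries. Braverman \cite{bra} computes long iterates near a parabolic point. Dudko and Yampolsky \cite{dy} do so for the Feigenbaum map by means of its self-similarity; see also \cite{hs}. In each case the structure that permits the shortcut is known in advance. No algorithm valid for all parameters and initial values seems to have been known, even for the logistic family. Okada and Kijima \cite{ok} ask whether chaotic tent map orbits can be predicted exactly in time polynomial in $\log N$. That question concerns orbits with a linear loss of significance and is not answered here.

The algorithm finds the necessary structure by itself. It learns a grammar for the itinerary and evaluates $f$ along the grammar by stored local polynomial approximations. Several ideas are borrowed. The distortion estimates follow Denjoy's method \cite{dms}, and the local approximations resemble Yomdin's analytic charts \cite{yom}. Storing and reusing long steps is the principle of Gosper's algorithm for cellular automata \cite{gos}, and the treatment of slow motion extends the long iterations of \cite{bra}. Relations between instability and the information content of orbits go back to Brudno \cite{bru}; see also \cite{bgi}. What is needed here is a bound for the Lempel--Ziv complexity of every single finite orbit, and a way to exploit it without writing the orbit down.

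In the next section the problem is illustrated with the logistic equation. Section \ref{sec:main} contains the general algorithm and all proofs.

\section{The logistic equation and the loss of significance}

Throughout, $\ld$ denotes the logarithm to base $2$.

\begin{definition}
Let $f:[0,1]\to[0,1]$. An {\em $\eps$-orbit of length $N$ from $x$} is a sequence $y_0,\dots,y_N$ in $[0,1]$ with $|y_0-x|\leq\eps$ and $|y_{k+1}-f(y_k)|\leq\eps$ for all $k<N$. If $f$ is differentiable, the {\em loss of significance} of $x$ up to time $N$ is
\[
m(x,N):=\ld\max_{0\leq s\leq t\leq N}\ \prod_{s\leq k<t}|f'(x_k)|\ \geq 0 .
\]
\end{definition}

This is essentially the quantity measured in \cite{spa}. At working precision $b$, the error bound computed there for time $t$ is at least $2^{-b}|\hat{x}_s|\prod_{s\leq k<t}|f'(x_k)|$ for each $s\leq t$, where $\hat{x}_s$ is the computed value of $x_s$. If the phase space is shifted away from $0$, as is suggested there, that algorithm therefore needs $b\geq m(x,N)-O(1)$. If the Lyapunov exponent $\lambda(x)$ exists and is finite, then $m(x,N)/N$ tends to $\max(0,\lambda(x))/\ln 2$.

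Three parameters of $f_\mu(x)=\mu x(1-x)$ show what a general algorithm must handle. They serve as illustration only.

For $\mu=1$ one has $m(x,N)=0$, and the orbit creeps towards the neutral fixed point $0$. The itinerary is trivial. The task is to perform a huge number of nearly identical steps at once.

At the Feigenbaum parameter, the real bounds \cite[Chapter VI]{dms} bound the derivatives of the maps $f_\mu^{2^k}$ uniformly on the attractor. Hence $m(x,N)=O(\log N)$ there. The itinerary is not eventually periodic, but it is generated by a substitution and so has a short grammar. At other parameters such a grammar is not known beforehand.

For $\mu=4$ and $x=\sin^2(\pi\theta)$ one has $x_N=\sin^2(2^N\pi\theta)$. This depends on about $N$ digits of $x$, so no algorithm that reads a real $x$ digit by digit can be fast. For $\eps$-orbits, however, the instability helps. Once an error of size $\eps$ has been amplified enough, it can be used to steer the orbit onto the critical point. Doing so twice closes the orbit, and the rest is arithmetic modulo the period.

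In the general algorithm, a short grammar is exploited as long as few bits are lost, and the orbit is steered or closed as soon as many bits are lost.

\section{The general algorithm and its complexity}
\label{sec:main}

\subsection{Specification and main results}

A {\em piecewise polynomial map} $f:[0,1]\to[0,1]$ is given by a partition of $[0,1]$ into intervals with rational endpoints, the {\em pieces}, and by the list of rational coefficients of a polynomial for each piece. It need not be continuous. The {\em input size} is the total length of the descriptions of the map and of the rational initial value.

A {\em straight-line program} (SLP) of size $g$ is a list of words $X_1,\dots,X_g$, each of which is a letter or a product of two earlier ones. It represents $X_g$. Positions in a word $w$ start at $0$, and $w[s,t)$ and $w[s,\cdot)$ denote factors and suffixes. The following standard facts are used.
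\begin{itemize}
\item Every proper factor of $X_i$ can be written, in polynomial time, as a product of at most $2g$ words $X_j$ with $j<i$.
\item Let a word of length at most $N$ be built by $z$ instructions, each of which appends a letter or a copy of a factor that starts at an earlier position. Then an SLP for it can be computed in time polynomial in $z$ and $\log N$ \cite{ryt}. A self-overlapping copy is reduced to $O(\log N)$ ordinary ones by doubling.
\item For words given by SLPs, equality, the leftmost occurrence of one word in another, and the least period can be computed in polynomial time \cite{lif}.
\item A word of length at least $q+q'$ with periods $q$ and $q'$ has period $\gcd(q,q')$ (Fine and Wilf \cite{fw}).
\end{itemize}

\begin{theorem}
\label{thm:main}
There is a deterministic algorithm with the following specification. The input is a piecewise polynomial map $f$, a rational $x\in[0,1]$ and positive integers $N$ and $b$. The output is a rational number $y_N$ which is the last point of a $2^{-b}$-orbit $y_0,\dots,y_N$ from $x$, together with an SLP for the sequence of pieces containing $y_0,\dots,y_{N-1}$. The running time is polynomial in $b$, $\log N$ and the input size.
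\end{theorem}

In particular, if all $2^{-b}$-orbits from $x$ end within $2^{-p}$ of $x_N$, then $x_N$ is obtained to this accuracy in polynomial time.

Call a $C^2$ map $f:[0,1]\to[0,1]$ {\em rapidly approximable} if one can compute, in time polynomial in $b$, a piecewise polynomial self-map $f_b$ whose polynomials differ from $f$ on their pieces by at most $2^{-b}$ in value and derivative. Every self-map that is analytic near $[0,1]$ and polynomial-time computable \cite{ko} has this property. Indeed, Chebyshev interpolants and their derivatives converge geometrically, and a slight contraction of the values towards $1/2$ makes them self-maps. Theorem \ref{thm:main}, applied to $f_{b+1}$ with precision $b+1$, yields $2^{-b}$-orbits of such maps as well.

\begin{theorem}
\label{thm:true}
Let $f$ be a polynomial self-map of $[0,1]$ with rational coefficients, given as part of the input, or a fixed rapidly approximable map. There is a deterministic algorithm which, given a rational $x\in[0,1]$ and positive integers $N$ and $p$, computes $x_N$ with error at most $2^{-p}$. Its running time is polynomial in $p$, $\log N$, $m(x,N)$ and the input size. No bound on $m(x,N)$ has to be supplied.
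\end{theorem}

The proofs occupy the next four subsections.

\subsection{Distortion along words}

Let $f$ be piecewise polynomial, with degrees at most $d\geq1$ and $|f'|\leq L$, where $L\geq1$. All polynomials are assumed to be nonconstant. This is no restriction, since a constant $\gamma$ can be replaced by $(1-\eps)\gamma+\eps x$, which changes value and derivative by at most $\eps$.

Let $C\subseteq[0,1]$ consist of the endpoints of the pieces and of all real parts, lying in $[0,1]$, of complex zeros of the derivatives of the polynomials. These are algebraic numbers of polynomial degree and bit size, so they can be sorted and approximated in polynomial time \cite{bpr}. The components of $[0,1]\setminus C$ are called {\em laps}, and they serve as letters. On a lap $a=(\alpha,\beta)$, the map $f$ is a strictly monotone polynomial $f_a$. Put
\[
\omega_a(z):=\frac{d}{z-\alpha}+\frac{d}{\beta-z},
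\]
and write $\omega(y)=\omega_a(y)$ for $y\in a$. The function $\omega$ is convex on each lap, and
\[
\omega\geq4,\qquad \frac{d}{\dist(y,C)}\leq\omega(y)\leq\frac{2d}{\dist(y,C)} .
\]
Every zero of $f_a'$ has distance at least $\dist(y,C)$ from $y\in a$. Hence $|f''/f'|\leq\omega$ on the laps, and for $y\in a$ and complex $z$ with $h:=\omega(y)|z-y|\leq1/2$,
\begin{equation}
\label{eq:local}
\Bigl|\log\frac{f_a'(z)}{f_a'(y)}\Bigr|\leq2h,\qquad
\Bigl|\frac{\omega_a(z)}{\omega(y)}-1\Bigr|\leq2h .
\end{equation}
Furthermore, for $K\geq2$,
\begin{equation}
\label{eq:V}
V(K):=\int_{\{\omega\leq K\}}\omega(y)\,dy\ \leq\ 2d\,|C|\ln K .
\end{equation}
The logarithmic growth in (\ref{eq:V}) is the source of all polynomial bounds below.

Let $w=w_0\cdots w_{\ell-1}$ be a word. A point $y$ {\em follows} $w$ if $f^k(y)\in w_k$ for all $k<\ell$. These points form an interval $Z_w$. Those which moreover satisfy $\omega(f^k(y))\leq K$ for all $k<\ell$ form an interval $Z_w^K$. Put $F_w:=f_{w_{\ell-1}}\circ\dots\circ f_{w_0}$.

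For any sequence with $y_k\in w_k$, let $D(s,t):=\prod_{s\leq k<t}|f'(y_k)|$. The {\em profile} of the sequence consists of the six numbers
\begin{align*}
D&:=D(0,\ell), & P&:=\sum_{0<t\leq\ell}D(0,t), & E&:=\sum_{0\leq s<\ell}D(s,\ell),\\
S&:=\sum_{0\leq s<t\leq\ell}D(s,t), & \Omega&:=\sum_{k<\ell}\omega(y_k), & M&:=\sum_{k<\ell}D(0,k)\,\omega(y_k).
\end{align*}
When sequences are concatenated, the matrices
\begin{equation}
\label{eq:mat}
\begin{pmatrix}1&E&S\\0&D&P\\0&0&1\end{pmatrix},\qquad
\begin{pmatrix}1&\Omega\\0&1\end{pmatrix},\qquad
\begin{pmatrix}D&M\\0&1\end{pmatrix}
\end{equation}
are multiplied. The {\em size} of the sequence is $\kappa:=1+S+\Omega$. It bounds $\ell$, its square bounds all six numbers, and it does not increase on passing to a segment.

For $y\in Z_w$, let $\Gamma_w(y)$ be the vector formed by $F_w(y)$ and the profile of the orbit of $y$ along $w$. Its entries are written $D_w(y)$, $M_w(y)$ and so on. Replacing each $|f'|$ by $\pm f_a'$ with the appropriate sign extends $\Gamma_w$ to a rational function of a complex variable.

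\begin{lemma}
\label{lem:dist}
Let $y_0,\dots,y_\ell$ be real with $y_k\in w_k$ for $k<\ell$, and let $D$, $M$ and $\kappa$ refer to this sequence.
\begin{itemize}
\item[(a)] Suppose that $y_{k+1}=f(y_k)$ for all $k<\ell$. Then $\Gamma_w$ is holomorphic on the disc $|z-y_0|\leq1/(20M)$, and the real points of the disc follow $w$. On this disc $|F_w(z)-F_w(y_0)|\leq2D|z-y_0|$, and each entry of the profile differs from its value at $y_0$ by a relative error of at most $10M|z-y_0|\leq1/2$.
\item[(b)] Let $z_0,\dots,z_\ell$ be real with $|z_0-y_0|\leq\eps$ and
\[
|y_{k+1}-f_{w_k}(y_k)|+|z_{k+1}-f_{w_k}(z_k)|\leq\eps\qquad(k<\ell).
\]
If $20\kappa^2\eps\leq1$, then $z_k\in w_k$ for $k<\ell$ and $|z_k-y_k|\leq2\kappa\eps$ for $k\leq\ell$. The entries of the two profiles differ by a relative error of at most $10\kappa^2\eps$.
\end{itemize}
\end{lemma}
\begin{proof}
In case (a) put $z_0=z$ and $z_{k+1}=f_{w_k}(z_k)$. Let $h_k:=\omega(y_k)|z_k-y_k|$ and $h:=\sum_{k<\ell}h_k$. If $h_k\leq1/2$, then (\ref{eq:local}) gives
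\[
|f_{w_k}(z_k)-f_{w_k}(y_k)|\leq e^{2h_k}|f'(y_k)|\,|z_k-y_k| .
\]
As long as $h_0+\dots+h_{k-1}\leq1/10$, it follows that $|z_k-y_k|\leq2D(0,k)|z-y_0|$ in case (a), and that $|z_k-y_k|\leq2\eps\sum_{s\leq k}D(s,k)\leq2\kappa\eps$ in case (b). These estimates bound $h_0+\dots+h_k$ by $2M|z-y_0|$ and by $2\kappa^2\eps$ respectively, hence by $1/10$. By induction they hold for all $k$. By (\ref{eq:local}) again, each summand in the profile changes by a relative error of at most $e^{4h}-1\leq5h$.
\end{proof}

Denjoy's method bounds the distortion along intervals that are essentially disjoint. The next lemma shows that periodicity is the only obstacle to disjointness. Put $B(\ell):=\lceil8+32\ln\ell\rceil$.

\begin{lemma}
\label{lem:blocks}
A word $w$ of length $\ell$, given by an SLP, can be factored in polynomial time into at most $B(\ell)$ {\em blocks} $v^R$ with $R\geq1$. Each block comes with a word $u$, its {\em context}, such that the following holds.
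\begin{itemize}
\item[(i)] The word $v$ is a prefix of $u$, and $u$ occurs in $w$ at the start of each of the $R$ copies of $v$. If $\ell>1$, then $|v|<\ell$.
\item[(ii)] No point lies in more than two of the sets $f^k(Z_u)$, $0\leq k<|v|$.
\item[(iii)] If $R\geq2$, then $F_v$ is increasing on $Z_v$, and $u$ also occurs in $w$ directly after the block.
\end{itemize}
\end{lemma}
\begin{proof}
If $\ell<8$, split $w$ into letters and take $u=v$. For $\ell\geq8$ put $h:=\lfloor\ell/8\rfloor\geq\ell/16$. It suffices to cut off at most two blocks of total length at least $h$, and to repeat this with the remaining suffix.

If $f^j(Z_u)$ and $f^k(Z_u)$ meet for some $j<k<|u|$, then a common point follows both $u[j,\cdot)$ and $u[k,\cdot)$. Hence
\begin{equation}
\label{eq:period}
u[j,\cdot)\ \text{ has period }\ k-j .
\end{equation}
Let $q$ be the least period of $t:=w[h,\cdot)$. If $q\geq h$, take $v=w[0,h)$, $R=1$ and $u=w$. By (\ref{eq:period}), the sets in (ii) are disjoint.

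Now let $q<h$. Find by bisection the least $j_0\leq h$ such that $w[j_0,\cdot)$ has period $q$. The first block is $v=w[0,j_0)$ with $u=w$. If two of its sets met, then $w[j,\cdot)$ would have a period $k-j<h$ for some $j<j_0$. By the theorem of Fine and Wilf, applied to $t$, this period is a multiple of $q$. Then $w[j,\cdot)$ inherits the period $q$ from its suffix $t$, which contradicts the choice of $j_0$.

The second block is $v^R$ with $v=w[j_0,j_0+2q)$, $u=vv$ and $R=\lceil(h-j_0)/(2q)\rceil$. It ends before position $3h$, so $u$ occurs after it. Since $v$ is a square, $F_v$ is increasing. Suppose that (\ref{eq:period}) holds with $j<k<2q$. The word $u[j,\cdot)$ has length at least $q+(k-j)$, so it has period $\gcd(q,k-j)$, and then so has $t$. Hence $k=j+q$, which proves (ii). Empty blocks are dropped.
\end{proof}

By (ii) and a change of variables, every block satisfies
\begin{equation}
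\label{eq:denjoy}
\int_{Z_u^K}M_v(y)\,dy=\sum_{k<|v|}\int_{f^k(Z_u^K)}\omega(y)\,dy\ \leq\ 2V(K).
\end{equation}
This restricts how a large derivative can arise.

\begin{lemma}
\label{lem:large}
Let a point of $Z_w^K$ be given, and let $z$ be its iterate at the start of a block $v^R$ of $w$ with context $u$. Put $\gamma:=e^{2V(K)}/D_{v^R}(z)$. If $R=1$, then the interval $Z_u^K$, which contains $z$, has length at most $\gamma$. If $R\geq2$, then $|F_v(z)-z|\leq\gamma$.
\end{lemma}
\begin{proof}
Since $|f''/f'|\leq\omega$, one has $|(\ln D_v)'|\leq M_v$. Let $R=1$. By (\ref{eq:denjoy}), $\ln D_v$ varies by at most $2V(K)$ on $Z_u^K$. As $F_v$ maps this interval injectively into $[0,1]$, the claim follows.

Let $R\geq2$. By (i) and (iii), the points $z_j=F_v^j(z)$, $0\leq j\leq R$, lie in $Z_u^K$ and form a monotone sequence. The intervals $J_j$ between $z_j$ and $z_{j+1}$, $j<R$, have disjoint interiors, and $J_j=F_v^j(J_0)$. So $\ln D_{v^R}$ varies on $J_0$ by at most $\sum_j\int_{J_j}M_v\leq2V(K)$. Since $F_v^R$ maps $J_0$ injectively into $[0,1]$, the length of $J_0$ is at most $\gamma$.
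\end{proof}

\subsection{Evaluating the map along a compressed word}

The numerical tool is interpolation. Let $\varphi$ be holomorphic and bounded by $A$ on the disc of radius $8r$ about a real point $y$. Suppose that its values at the $n+1$ Chebyshev nodes of $[y-r,y+r]$ are known with error $\eps\geq A4^{-n}$. Then
\begin{equation}
\label{eq:interp}
\begin{minipage}{0.8\textwidth}
the interpolating polynomial differs from $\varphi$ by $O(n\eps)$ at all complex points within distance $r/n^2$ of $[y-r,y+r]$.
\end{minipage}
\end{equation}
Indeed, the Taylor polynomial of degree $n$ has error at most $\eps$ for $|z-y|\leq2r$. It differs from the interpolant by $O(n\eps)$ on the interval, because the Lebesgue constant is at most $n+1$. By Markov's inequality, the difference is at most $e$ times as large on the stated neighborhood.

\begin{proposition}
\label{prop:eval}
There is an algorithm which, given $f$, an SLP for a word $w$, a rational $y$ and positive integers $b$ and $p$, either rejects or returns $\Gamma_w(y)$ with error at most $2^{-p}$. If it returns a value, then $y$ follows $w$. It does not reject if $y$ follows $w$ with size at most $2^b$. Its running time is polynomial in $b$, $p$ and the lengths of the other inputs.
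\end{proposition}
\begin{proof}
Let the SLP be $X_1,\dots,X_g$. Put
\[
K_i:=4^{g-i}2^b,\qquad K:=4^{g+1}2^b,\qquad \eps_i:=(nK)^{c\,i\ld K}\,2^{-n},
\]
where $c$ is a large absolute constant and $n$ is the degree of interpolation. A value of $n$ polynomial in $g$, $b$ and $p$ ensures $\eps_g\leq2^{-p}K^{-c}$. All numbers, including the nodes, are rounded to polynomially many bits, enough for the rounding errors to be absorbed in the estimates below.

For each $i$, a procedure $\mathcal{E}_i(y)$ is constructed which approximates $\Gamma_{X_i}(y)$ or rejects. A rejection ends the whole computation. A call is {\em legitimate} if $y$ follows $X_i$ with size at most $K_i$. Two properties are established by induction on $i$.
\begin{itemize}
\item[(A)] If $\mathcal{E}_i(y)$ returns a value, then $y$ follows $X_i$ and the error is at most $\eps_i$.
\item[(B)] A legitimate call does not reject and makes only legitimate calls.
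\end{itemize}
It is then shown that a legitimate call of $\mathcal{E}_g$ takes polynomial time. Rejecting when this time is exceeded completes the algorithm.

The procedure rejects at once if $|X_i|>K_i$. If $X_i$ is a letter, it is evaluated directly. Otherwise $X_i$ is factored by Lemma \ref{lem:blocks}.

\medskip\noindent{\em Chains.}
A product of words, called {\em links}, is evaluated as a {\em chain}. Each link is evaluated at the point returned by its predecessor, and the profiles are multiplied as in (\ref{eq:mat}). Within $\mathcal{E}_i$, a chain rejects as soon as a computed size exceeds $3K_i$.

Suppose that there are at most $K$ links, each of size $K^{O(1)}$ and evaluated with error $\eps$, where $\eps$ is at most a sufficiently small power of $K$. The exact orbits of the links join to a sequence with defects at most $\eps$. As long as all subproducts of their matrices are bounded by $K^{O(1)}$, expanding the product shows that the computed profile has error $K^{O(1)}\eps$. The size test keeps this bound in force from link to link.

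By Lemma \ref{lem:dist}(b), if the chain does not reject, then its starting point follows the whole word with size at most $4K_i$, and the result has error $K^{O(1)}\eps$. Conversely, let the starting point follow the word with size $\kappa\leq2K_i$. By Lemma \ref{lem:dist}, every point reached then follows the rest of the word with size at most $1.1\kappa$, and the size test is passed.

The procedure $\mathcal{E}_i$ evaluates $X_i$ as one chain. Its links are the blocks with $R=1$, evaluated by charts, and portions of the blocks with $R\geq2$, evaluated by long steps.

\medskip\noindent{\em Charts.}
For each block $v^R$ of $X_i$, a list of {\em charts} is kept throughout the computation. A chart consists of a center $y$, a radius $r$ and polynomials of degree at most $n$ approximating $\Gamma_v$ on $[y-r,y+r]$. It {\em serves} the points within distance $r/2$ of its center.

If $\Gamma_v$ is needed at a point $y$ not yet served, a chart is created as follows. Write $v$ as a product of at most $2g$ words $X_j$ with $j<i$, and evaluate this chain at $y$. Choose a dyadic $r$ with
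\[
\frac{1}{400M_v(y)}\leq r\leq\frac{1}{160M_v(y)} .
\]
Evaluate the same chain at the Chebyshev nodes and interpolate.

By Lemma \ref{lem:dist}(a), $\Gamma_v$ is holomorphic and bounded by $K^{O(1)}$ on the disc of radius $8r$, and the real points of that disc follow $v$. By (\ref{eq:interp}), the chart has error at most $\eps:=nK^{O(1)}\eps_{i-1}$, also on the complex $r/n^2$-neighborhood of its interval. In a legitimate call, the center follows $v$ with size at most $1.1K_i$ and the nodes with size at most $1.65K_i$. So all calls made to earlier procedures are legitimate.

In a legitimate call, moreover, the center follows the rest of $X_i$. It therefore lies in $Z_u^K$, where $u$ is the context of the block. The intervals of radius $1/(4000M_v(y))$ about the centers $y$ are disjoint. To see this, let $y'$ be a later center than $y$. If $M_v(y')\geq M_v(y)/4$, use $|y'-y|>1/(800M_v(y))$. Otherwise, Lemma \ref{lem:dist}(a) forces $|y'-y|>1/(20M_v(y'))$.

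The integral of $M_v$ over each of these intervals exceeds an absolute positive constant, and all but the two outermost intervals lie in $Z_u^K$. By (\ref{eq:denjoy}), only $O(1+V(K))$ charts are ever created for the block.

\medskip\noindent{\em Long steps.}
Consider a block with $R\geq2$ and put $G:=F_v$. Let $\eps'=(nK)^{O(\log K)}\eps\geq\eps$ be the error bound derived below, and put $\theta:=K^2\eps'$. Let $y$ be the current point and $R'$ the number of copies of $v$ still to be evaluated. Take a chart of radius $r$ serving $y$. Let $\Delta(z)$ be its polynomial for $G(z)$, minus $z$, and put $\delta:=|\Delta(y)|$.

If $\delta\leq\theta$, the remaining copies are treated as $R'$ links which all start at $y$ and return $y$. Each has error at most $2\theta$. Their matrices are equal, so they are multiplied by repeated squaring, with the size test after each multiplication. This finishes the block.

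If $\delta>\theta$, let $\rho$ be the largest of the numbers $2^{-k}r/n^2$, $k\geq0$, with
\[
\sum_{k\geq1}\frac{|\Delta^{(k)}(y)|}{k!}\,\rho^k\leq\frac{\delta}{4}.
\]
Then
\begin{equation}
\label{eq:flow}
|G(z)-z-\Delta(y)|\leq\delta/2\qquad\text{for all complex $z$ with }|z-y|\leq\rho .
\end{equation}
Let $j$ be the largest power of two not exceeding $\min\bigl(R',\max(1,\rho/(100\delta))\bigr)$. The next link is $v^j$. If $j=1$, it is evaluated by the chart.

If $j>1$, then by (\ref{eq:flow}) the first $j$ iterates under $G$ of any $z$ with $|z-y|\leq\rho/2$ stay within $0.52\rho$ of $y$. There $|G'-1|\leq2\delta/\rho\leq1/(50j)$ by Cauchy's estimate. So for all $j'\leq j$, the function $\Gamma_{v^{j'}}$ is holomorphic and bounded by $K^{O(1)}$ on the disc $|z-y|\leq\rho/2$, and the real points of this disc follow $v^{j'}$. For $2^k\leq j$ put
\[
I_k:=[y-r_k,y+r_k],\qquad r_k:=\rho/16-2^{k+1}\delta\geq\rho/25 .
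\]
By (\ref{eq:flow}), $G^{2^k}$ maps $I_{k+1}$ into $I_k$. Given an approximation of $\Gamma_{v^{2^k}}$ on $I_k$, apply it twice to each Chebyshev node of $I_{k+1}$, projecting the intermediate point into $I_k$, and interpolate. This approximates $\Gamma_{v^{2^{k+1}}}$ on $I_{k+1}$.

By Lemma \ref{lem:dist}(a), $\Gamma_{v^{2^k}}$ has Lipschitz constant $K^{O(1)}$ on $I_k$. With (\ref{eq:interp}), each doubling therefore multiplies the error by at most $nK^{O(1)}$. After at most $\ld K$ doublings, $\Gamma_{v^j}(y)$ is known with error $\eps'=(nK)^{O(\log K)}\eps$.

All links of $X_i$ thus have error at most $2\theta$. The chain has error $K^{O(1)}\theta\leq\eps_i$ if $c$ is large enough. This proves (A) and (B).

\medskip\noindent{\em Running time.}
It remains to count the long steps in one block during a legitimate call. A step in which $j$ is limited by $R'$ halves $R'$, so there are $O(\log K)$ of these. By (\ref{eq:flow}), every other step with $\delta>\theta$ moves the computed point by at least $\max(\theta/4,\rho/800)$.

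All steps with $\delta>\theta$ go in the same direction. Indeed, $G$ is increasing, so $G(z)-z$ has the same sign at $z=y$ and at $z=G^j(y)$. The computed point is within $\eps'$ of $G^j(y)$. The sign can therefore differ there only if $|G(z)-z|\leq K\eps'$, and then the next step has $\delta\leq\theta$.

Fix a chart, and let $t$ be the distance from $y$ to the nearest complex zero of its polynomial $\Delta$. The sum defining $\rho$ is at most $\delta((1+\rho/t)^n-1)$. Hence $\rho\geq\min(r/n^2,\,t/(10n))$. At most $O(n^2)$ steps using this chart have length at least $r/(800n^2)$. Each of the others has length at least
\[
\max\bigl(\theta/4,\ |y-\operatorname{Re}\zeta|/(8000n)\bigr)
\]
for one of the at most $n$ zeros $\zeta$. Since the motion is monotone and $\theta\geq2^{-n}$, there are $O(n^2)$ such steps for each zero. So each chart accounts for $O(n^3)$ steps.

Thus each call costs polynomial time apart from the creation of charts. Only polynomially many charts are created in total, and each creation makes at most $2g(n+2)$ calls. The total time is polynomial.
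\end{proof}

Suppose that $y$ follows $w$ with size at most $2^b$. By Proposition \ref{prop:eval} and Lemma \ref{lem:dist}(a), every point and the profile of every segment of this orbit can then be approximated in polynomial time. This is used below without further mention.

\subsection{Finding the itinerary}

The Lempel--Ziv parsing \cite{lz} splits a word $W$ from left to right into {\em phrases}. Each phrase is the shortest prefix of the remaining suffix that has no occurrence in $W$ starting further to the left. The last phrase may be incomplete.

\begin{proposition}
\label{prop:lz}
If some point follows $W$ with size at most $K$, then $W$ has $O(d\,|C|\log^3K)$ phrases.
\end{proposition}
\begin{proof}
Let $(y_k)$ be the orbit of the point. Put $\nu_k:=D(0,k)\,\omega(y_k)$, and let $\mu_i$ be the sum of the $\nu_k$ over the $i$-th phrase. Consider a position $s$ in phrase $i$ such that phrase $i+1$ is complete, and let $t$ be the position just after phrase $i+1$. Put $r_s:=1/(20M_{W[s,t)}(y_s))$. Then
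\[
\frac{1}{20K^2}\leq r_s\leq\frac{1}{20\,\omega(y_s)},\qquad
\omega(y_s)\,r_s\geq\frac{\nu_s}{20(\mu_i+\mu_{i+1})} .
\]
No point $y_j$ with $j<s$ lies within $r_s$ of $y_s$. Otherwise it would follow $W[s,t)$ by Lemma \ref{lem:dist}(a), and phrase $i+1$ would have an earlier occurrence.

Group the positions $s$ into $O(\log K)$ classes of the form $\rho\leq r_s<2\rho$. Within a class, the intervals of radius $\rho/2$ about the points $y_s$ are disjoint. On each of them, $\omega$ is within a factor $2$ of $\omega(y_s)$ by (\ref{eq:local}). So the sum of $\omega(y_s)r_s$ over a class is at most $4V(2K)$. Summing over all classes gives
\[
\sum_i\frac{\mu_i}{\mu_i+\mu_{i+1}}=O(V(2K)\log K).
\]
Hence only $O(1+V(2K)\log K)$ indices $i$ satisfy $\mu_{i+1}\leq2\mu_i$.

On the other hand, if phrase $i$ starts at $s$, then $\mu_i\geq D(0,s)$ and $\mu_j\leq K^2D(0,s)$ for all $j>i$. So $\mu_{i+1}>2\mu_i$ holds for at most $2\ld K$ consecutive indices. The claim follows from (\ref{eq:V}).
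\end{proof}

The itinerary therefore has a short description. The next proposition finds it.

\begin{proposition}
\label{prop:trace}
Let a rational $y\in[0,1]$, integers $1\leq T\leq N$ and rationals $0<\eta\leq1/2$ and $\sigma\geq1$ be given, and put $\tau:=16dN/\eta$. In time polynomial in the lengths of these inputs and of $f$, one can compute an SLP for a word $w$ with $|w|\leq T$ which $y$ follows with $\Omega\leq2\tau$ and $S\leq2L(\sigma+2)$, and report one of the following outcomes.
\begin{itemize}
\item {\em Complete:} $|w|=T$.
\item {\em Near:} $|w|<T$, and $f^{|w|}(y)$ is within $\eta$ of a reported point of $C$.
\item {\em Large:} $S_w(y)>\sigma$.
\end{itemize}
\end{proposition}
\begin{proof}
Proposition \ref{prop:eval} provides a test which accepts a word whenever $y$ follows it with $S\leq\sigma$ and $\Omega\leq\tau$, and only if $y$ follows it with $S\leq\sigma+1$ and $\Omega\leq\tau+1$. The algorithm keeps an accepted word $w$, initially empty, and a position $s$, initially $0$. It repeats the following round.
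\begin{enumerate}
\item If $|w|=T$, report {\em complete}. Otherwise approximate $f^{|w|}(y)$. Either certify that it is within $\eta$ of a point of $C$ and report {\em near}, or certify that its distance from $C$ is at least $\eta/2$ and determine its lap $a$.
\item If the test refuses $wa$, now or in Step 4 of the previous round, leave the loop. Otherwise replace $w$ by $wa$.
\item Find the leftmost occurrence $j$ of $w[s,\cdot)$ in $w$. If $j=s$, put $s:=|w|$ and start the next round.
\item Continue $w$ to a word $w'$ of length $T$ by the rule $w'_k=w'_{k-(s-j)}$ for $k\geq|w|$. By bisection, find an accepted prefix of $w'$ of length at least $|w|$ which is either all of $w'$, or is such that the next longer prefix is refused. Replace $w$ by this prefix.
\end{enumerate}

Suppose that the loop is left in Step 2. Then $y$ follows $wa$ with $\Omega\leq\tau+1+4d/\eta\leq2\tau$ and $S\leq\sigma+1+L(\sigma+2)$. Moreover, $S>\sigma$ or $\Omega>\tau$. Approximate $\Omega$. If this shows $\Omega<\tau$, report {\em large} with the word $wa$. Otherwise $\Omega\geq\tau-2$. Halve the time interval repeatedly, always keeping a half with about half of $\Omega$ or more. This finds $k$ with
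\[
\omega(f^k(y))\geq(\tau-2)/(2N)-1\geq4d/\eta .
\]
So $f^k(y)$ is within $\eta/2$ of $C$, and {\em near} is reported with the prefix of length $k$.

It remains to count the rounds. Let $W$ be the last accepted word. At the start of each round, $w[s,\cdot)$ is empty or has an earlier occurrence. So the values of $s$ are the starting positions of the phrases of $W$. Their number $z$ is polynomial by Proposition \ref{prop:lz}. In particular, all words tested have SLPs of polynomial size.

Fix a phrase and consider its rounds with $j<s$. The patterns $w[s,\cdot)$ in Step 3 are longer and longer prefixes of $W[s,\cdot)$. Their leftmost occurrences $j$ increase strictly, because the letter accepted in Step 2 differs from the one predicted in the preceding Step 4. Each leftmost occurrence contains the last letter of a complete phrase, since it would otherwise be a copy of an earlier occurrence. So for the patterns with lengths in $[\lambda,2\lambda)$, where $\lambda$ is a power of two, the positions $j$ lie in $z$ windows of length $2\lambda$.

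No three of these positions satisfy $j<j'<j''\leq j+\lambda/2$. Suppose that they do, and let $U'$ and $U''$ be the patterns belonging to $j'$ and $j''$. The word $W[s,s+\lambda)$ occurs at all three positions. By the theorem of Fine and Wilf, its least period $q$ divides $j'-j$ and $j''-j'$, and $W[j,j''+\lambda)$ has period $q$. If $U'$ had period $q$, it would also occur at $j$, which is impossible. So $U'$ and its extension $U''$ first break the period $q$ at the same offset $e\geq\lambda$. Then the first break of this period in $W[j,\cdot)$ is at position $j'+e$ and also at position $j''+e$, a contradiction.

Hence there are $O(z)$ rounds for each phrase and each $\lambda$, and $O(z^2\log(2N))$ rounds in all.
\end{proof}

A call of this algorithm is referred to as {\em tracing $y$ for $T$ steps}.

\subsection{Correctness and computational complexity}

Assume $N\geq2$. A {\em route} is a finite sequence of moves in $[0,1]$. Each move is either a {\em step} $y\mapsto f(y)$ or a {\em jump} of length at most $\eta$. The {\em duration} of a route is its number of steps. The routes constructed below never contain more than $O(\log N)$ consecutive jumps. Choose $\eta\leq2^{-b}$, with $\ld(1/\eta)=O(b+\log N)$, so that this many jumps add up to at most $2^{-b}$. A route of duration $N$ from $x$ then gives a $2^{-b}$-orbit.

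Let $V$ be an integer upper bound for $V(2\tau)$ obtained from (\ref{eq:V}), and put
\[
H:=L\,(4\cdot8^V/\eta)^{B(N)},\qquad \sigma:=64N^2H^2 .
\]
It is essential that $\tau$, and hence $V$, does not depend on $\sigma$. All these numbers have polynomially many digits.

\begin{lemma}
\label{lem:exc}
Given a rational $y$ and $1\leq T\leq N$, one of the following can be found in polynomial time:
\begin{itemize}
\item[(1)] a route of duration $T$ from $y$ to a known rational point;
\item[(2)] a route of duration less than $T$ from $y$ to a known point of $C$;
\item[(3)] a route of duration $s$ from $y$ to a point $z$, and a route of duration $q\geq1$ from $z$ to itself, with $s+q\leq T$. The point $z$ can be approximated in polynomial time.
\end{itemize}
The routes contain $O(\log N)$ jumps, and SLPs for the laps of their steps are obtained.
\end{lemma}
\begin{proof}
Trace $y$ for $T$ steps. The outcomes {\em complete} and {\em near} give (1) and (2) after one jump.

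Suppose that the outcome is {\em large}, with a word $w$. The sum of $D(s,t)$ over the pairs $s<t$ in a rectangle of indices is an alternating sum of four values of $S$ for segments. So it can be approximated. Halving the rectangle at most $2\lceil\ld N\rceil$ times finds a segment with
\[
D(s,t)\geq\sigma/(4N^2)-1\geq15H^2 .
\]
As $H\geq L$, this segment has length at least $2$. One of its two halves has derivative at least $3H$, so a half with derivative at least $H$ can be identified. Its word $w'$ has length at most $2|w|/3$.

Factor $w'$ by Lemma \ref{lem:blocks}. One of the blocks has derivative at least $4\cdot8^V/\eta$ along the orbit. So a block $v^R$ with derivative at least $2\cdot8^V/\eta$ can be identified. Let $u$ be its context and $z$ the orbit point at its start, and extend the route to $z$. Lemma \ref{lem:large} applies with $K=2\tau$ and $\gamma\leq\eta/2$.

If $R\geq2$, then $|F_v(z)-z|\leq\eta/2$. So $|v|$ steps and one jump lead from $z$ back to $z$, which gives (3).

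If $R=1$, choose a rational $y'\in[0,1]$ with $\eta/2<|y'-z|\leq\eta$. Then $y'\notin Z_u^{2\tau}$. Trace $y'$ for $|u|$ steps. There are three cases.

If the outcome is {\em near}, jumping from $z$ to $y'$ leads to (2).

If it is {\em complete}, then $y'$ follows a word $u'$ of length $|u|$ with $\Omega\leq2\tau$. Hence $u'\neq u$. Find the first position $k$ at which the two words differ. All points between $y'$ and $z$ follow $u[0,k)$, and $f^k$ maps $y'$ and $z$ into the different laps $u'_k$ and $u_k$. By the intermediate value theorem, some point between them is mapped by $f^k$ to the endpoint of $u_k$ that faces $u'_k$. Jumping from $z$ to that point and making $k$ steps gives (2). The point itself need not be computed.

If the outcome is {\em large}, jump to $y'$ and repeat the argument with the new word. Its length is at most $|u|\leq2|w|/3$, so this happens $O(\log N)$ times.

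Each new word occupies a part of the time interval of the previous one. So the durations are as stated.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The algorithm works in phases. A phase starts at a known point, with some remaining time $T$. If $T=0$, a rational approximation of the point is returned. Otherwise the algorithm jumps to a rational point and applies Lemma \ref{lem:exc}.

In case (1) it is finished. In case (2) it has reached a point $c\in C$. If $c$ has not been reached before in this phase, it makes one step from $c$, jumps to a rational point, and applies the lemma again with the time that is left, if any. If $c$ has been reached before, the route between the two visits is a closed route of positive duration.

Thus, after at most $|C|+1$ applications of the lemma, either the algorithm is finished, or it has a route to a point $z$ and a closed route at $z$ of duration $q$. Here $1\leq q\leq T'$, where $T'$ is the time remaining on the first arrival at $z$. The closed route is traversed $\lfloor T'/q\rfloor$ times, and a new phase starts at $z$ with remaining time $T'\bmod q<T'/2$.

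There are at most $\ld N+2$ phases, so the running time is polynomial. Any two applications of the lemma along the route are separated by a step, so there are only $O(\log N)$ consecutive jumps. Each step starts in a known lap or at a known point of $C$. The sequence of pieces is therefore a product of polynomially many words given by SLPs and of powers of such products. It has an SLP of polynomial size.
\end{proof}

For the true orbit, a stability estimate is needed which is also valid at critical points.

\begin{lemma}
\label{lem:stab}
Let $f:[0,1]\to[0,1]$ be $C^2$ with $|f''|\leq\Lambda$, where $\Lambda\geq1$. Let $(y_k)$ and $(z_k)$, $0\leq k\leq N$, be sequences in $[0,1]$ with $|z_0-y_0|\leq\eps$ and $|y_{k+1}-f(y_k)|+|z_{k+1}-f(z_k)|\leq\eps$. Let $a_k\geq\max(0,|f'(y_k)|-\eps)$ be numbers for which all products of consecutive terms are at most $K$, where $K\geq1$. If $12\Lambda N^2K^2\eps\leq1$, then $|z_k-y_k|\leq4NK\eps$ for all $k$, and all products of consecutive numbers $|f'(z_k)|+\eps$ are at most $2K$.
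\end{lemma}
\begin{proof}
Put $\delta:=1/(2NK)$. Expanding the product gives
\[
\prod_{s\leq k<t}(a_k+\delta)\leq K(1+\delta K)^N\leq2K .
\]
Suppose that $|z_j-y_j|\leq4NK\eps$ for all $j\leq k$. Between $y_j$ and $z_j$ one then has $|f'|+\eps\leq a_j+6\Lambda NK\eps\leq a_j+\delta$. Hence $|z_{k+1}-y_{k+1}|\leq(k+2)\cdot2K\eps\leq4NK\eps$. Both claims follow by induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:true}]
For $b=1,2,\dots$, run the algorithm of Theorem \ref{thm:main} with precision $b$ on $f_b$. For a polynomial take $f_b=f$. Abandon the attempt as soon as a trace has the outcome {\em large}.

If this never happens, the route consists of traced segments, single steps from points of $C$, and repetitions of these. With $\eps:=2^{2-b}$, it is an $\eps$-orbit $(y_k)$ of $f$. The numbers $a_k:=|f_b'(y_k)|$ are within $\eps$ of $|f'(y_k)|$. This allows for the modification of constant pieces.

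Compute the number $S$ belonging to $(a_k)$ with error at most $1$, by multiplying the first matrices in (\ref{eq:mat}). Repetitions are handled by repeated squaring, and the attempt is abandoned if an intermediate value of $S$ exceeds $2^b$. As for the chains in Proposition \ref{prop:eval}, polynomially many digits suffice. Let $K$ be the computed value plus $2$. Return $y_N$ if
\[
12\Lambda N^2K^2\eps\leq2^{-p},
\]
and otherwise go on to the next $b$. By Lemma \ref{lem:stab}, with the true orbit as $(z_k)$, a returned value is within $2^{-p}$ of $x_N$.

To bound the number of attempts, apply the lemma with the true orbit as $(y_k)$ and with $K=2^m$, where $m=m(x,N)$. Let $b$ exceed a suitable constant multiple of $m+p+\ld(2\Lambda N)$. Then along every $\eps$-orbit from $x$ of length at most $N$, all products of consecutive values of $|f_b'|$ are at most $2^{m+1}$. So $S\leq N^22^{m+1}<2^b-1$. Every traced segment belongs to such an $\eps$-orbit, and $\sigma\geq2^b$. Hence no trace is {\em large}, the attempt is not abandoned, and the final test is passed. The total time is polynomial.
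\end{proof}

\subsection{Rotation numbers and the limits of the method}

For a continuous nondecreasing $F:\IR\to\IR$ with $F(y+1)=F(y)+1$, let $\operatorname{rot}(F)=\lim_n F^n(0)/n$ be its rotation number. Evaluating this limit directly to $b$ digits takes about $2^b$ iterations.

\begin{corollary}
Let such an $F$ be analytic and polynomial-time computable. In time polynomial in $b$, one can compute a rational $r$ with
\[
\operatorname{rot}(F-2^{-b})-2^{-b}\leq r\leq\operatorname{rot}(F+2^{-b})+2^{-b}.
\]
If $t\mapsto\operatorname{rot}(F+t)$ is H\"older continuous at $0$, then $\operatorname{rot}(F)$ is a polynomial-time computable real number.
\end{corollary}
\begin{proof}
Divide $[0,2]$ into pieces on which $F$ varies by less than $1/2$. On each piece subtract an integer so that the values lie well inside $[0,2]$, and approximate the result by a polynomial with error at most $2^{-b-1}$. After rescaling, Theorem \ref{thm:main} applies. Take $x=0$, $N=2^{b+1}$ and errors at most $2^{-b-1}$.

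The SLP tells how often each piece is visited. Adding back the integers gives the last point of a sequence $(Y_k)$ with $|Y_0|\leq1$ and $|Y_{k+1}-F(Y_k)|\leq2^{-b}$. By monotonicity,
\[
(F-2^{-b})^N(Y_0)\leq Y_N\leq(F+2^{-b})^N(Y_0).
\]
Every map $G$ of this kind satisfies $|G^N(y)-y-N\operatorname{rot}(G)|\leq1$. So $r=Y_N/N$ has the stated property. The last claim follows on replacing $b$ by a constant multiple.
\end{proof}

No arithmetic condition on the rotation number is needed, and critical points are allowed. The computation is uniform in the parameters $a,k\in[0,1]$ of the Arnold family $y+a+\frac{k}{2\pi}\sin(2\pi y)$. For H\"older continuity in families of diffeomorphisms, see \cite{gra}.

Smoothness alone, as assumed in \cite{spa}, is not enough for the main results. The following construction is in the spirit of Friedman's theorem on integration \cite{fri}.

\begin{proposition}
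There is a polynomial-time computable $C^\infty$ map $f:[0,1]\to[0,1]$ for which the conclusion of Theorem \ref{thm:true}, or the computation of last points of $2^{-b}$-orbits in polynomial time, implies $\mathrm{FP}=\#\mathrm{P}$.
\end{proposition}
\begin{proof}
Let $\chi:\IR\to[0,1]$ be a polynomial-time computable $C^\infty$ function which is supported in $(0,1)$ and equals $1$ on $[1/4,3/4]$. For $n\geq4$, divide $[2^{-n},2^{1-n}]$ into $2^n$ equal intervals. Assign them to the strings $\phi$ of length $n$, read as Boolean formulas in $n$ variables. On the interval of $\phi$, with midpoint $\xi$, put $h=2^{-n^2}$ and
\[
f(y)=y+h\,\chi\bigl(4^n(y-\xi)+\tfrac12\bigr)+2^{-n^4}\sum_{j}\chi\bigl((y-\xi)/h-j+\tfrac12\bigr),
\]
where $j\in\{0,\dots,2^n-1\}$ runs through the satisfying assignments of $\phi$. Elsewhere put $f(y)=y$.

At most one summand is nonzero at any point, so $f$ is polynomial-time computable. The $k$-th derivative of $f(y)-y$ on the interval of $\phi$ is $O(2^{2nk-n^2}+2^{kn^2-n^4})$. So $f$ is $C^\infty$, also at $0$.

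During $N=2^n$ steps, the orbit of $\xi$ meets the bumps only on their plateaus. Hence $m(\xi,N)=0$ and $f^N(\xi)=\xi+2^nh+2^{-n^4}\#\phi$, where $\#\phi$ is the number of satisfying assignments. For $b=n^4+n+3$, every $2^{-b}$-orbit from $\xi$ stays on the same plateaus, and its last point determines $\#\phi$.
\end{proof}

The dimension matters as well. Moore \cite{moo} simulates a Turing machine by a planar map which is affine on finitely many separated rectangles. The derivative along an orbit segment is exponential only in the displacement of the head. A computation in polynomial space is therefore followed correctly by all $2^{-b}$-orbits, for a polynomial value of $b$. So the analogue of Theorem \ref{thm:main} in the plane would imply $\mathrm{P}=\mathrm{PSPACE}$.

\section{Conclusions}

The loss of significance was introduced as a measure of the precision needed to follow an orbit. For polynomial and polynomial-time computable analytic maps on the interval, it also bounds the time, up to a polynomial in it, $\log N$, the output precision and the input size. If any pseudo-orbit is accepted as an answer, then every piecewise polynomial interval map can be iterated in polynomial time, whatever its dynamics. Both facts come from one estimate: the density $\omega$, which controls distortion, has only logarithmic total mass, so an orbit that loses few bits must repeat its own past.

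Three limitations should be noted. The polynomials in the time bounds have high degree, and no attempt was made to obtain a practical algorithm. The pseudo-orbit of Theorem \ref{thm:main} is not the one produced by a prescribed rounding rule, and nothing is claimed about its statistics. Finally, for true orbits with a positive Lyapunov exponent, Theorem \ref{thm:true} gives no gain. Whether such orbits of rational points can be computed in time polynomial in $\log N$ remains open.

\end{document}
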